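\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\LC}{\mathbf{LC}}
\newcommand{\LChat}{\widehat{\mathbf{LC}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of the Local Complexity Formula\\ for Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{local complexity} of a ReLU network, as defined by Patel and
Mont\'ufar, is the expected density of its nonlinear locus near the data when
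the biases are perturbed by Gaussian noise. Their main theorem writes it as a
sum with one term per neuron. We give a short elementary proof. Inside a small
ball the locus is empty or a single flat slice, unless two neurons are both
near their thresholds, and that event is too rare to matter. The argument
needs only Cavalieri's principle for a ball and a union bound. It gives the
density at every input, with a uniform rate of convergence. We also account
for the approximation sign in the original statement: the formula is exact
when each neuron's connection to the output is tested at that neuron's
threshold, and otherwise it holds up to an explicit error.
\end{abstract}

\section{Introduction}

One way to judge how complicated a trained network is near its data is to ask
how often its slope changes there. Let $\phi(t)=\max\{0,t\}$ act
coordinatewise, let $A_\ell(x)=W_\ell x-\beta^{(\ell)}$ be affine maps, and
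consider
\begin{equation}
\N_\theta=A_L\circ\phi\circ A_{L-1}\circ\cdots\circ\phi\circ A_1
\colon\R^{d}\to\R .
\end{equation}
This function is continuous and piecewise affine. The boundaries between its
\emph{linear regions} form its \emph{nonlinear locus}. \citet{PM} add noise to
the biases and average the resulting density of the locus over the data. Their
main result \citep[Theorem~2]{PM} is a formula for this average, on which they
base their bounds involving feature rank, total variation and representation
cost. Our aim is to prove this formula as directly as possible.

\subsection{Motivation}

The proof of \citet[Appendix~A.3]{PM} adapts an argument of \citet{HRa} and
has four ingredients:
\begin{enumerate}
\item[(i)] a global description of the locus by level sets of neurons,
obtained by expanding the network over paths;
\item[(ii)] a general position statement, that level sets of different neurons
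almost surely overlap in zero $(d-1)$-dimensional volume;
\item[(iii)] the co-area formula for Lipschitz maps, which turns the expected
volume of a level set into an integral over inputs;
\item[(iv)] continuity of the integrand, which recovers the density at a
point.
\end{enumerate}
The first three deal with the way level sets bend and meet throughout the
input space. The density, however, is defined by a ball that shrinks to a
point, and such a ball seldom contains a bend or an intersection.

\medskip
\textit{\textbf{Question 1:} Can the density be computed without first
describing the whole locus?}
\medskip

The statement also deserves attention. It is displayed with the sign
$\approx$, whereas its proof derives an equality. It involves the event that a
neuron has an active path to the output, and this event depends on the bias
that the proof integrates out.

\medskip
\textit{\textbf{Question 2:} In what sense is the formula exact?}

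\subsection{Contributions}

\begin{itemize}
\item In Section~\ref{sec:formula} we state the formula as an identity, for
every depth, width and input dimension. Its proof, in
Appendix~\ref{app:main}, takes about a page and uses no lemmas. Ingredients
(i), (ii) and (iv) disappear, and all that remains of (iii) is the slicing of
a ball by parallel hyperplanes.
\item In Section~\ref{sec:scope} we show that the formula becomes a true
approximation if active paths are tested at the sampled biases, and we bound
its error. We also give the version that holds for arbitrary weights. The main
proof does not depend on this section.
\end{itemize}

\section{Related Works}

The closest works are those of \citet{PM} and of \citet[Theorem~3]{HRa}. The
latter obtained a formula of the same shape, in integrated form and in every
codimension, for random weights and biases. \citet{TM} carried the co-area
method over to maxout networks, and \citet{GEU} bounded the expected density
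of regions along curves. More recently, \citet{OH} computed the leading term
of the expected volume of the locus for wide centered Gaussian networks. They
apply Kac--Rice and co-area formulas cell by cell and exclude coincident
facets by a genericity argument, so their route also passes through the global
geometry. General position for bent hyperplanes is studied systematically by
\citet{GL}.

The ideas we combine are older. Linearizing a random function on a short
interval and neglecting multiple crossings is the reasoning behind the formula
of \citet{Rice}; see \citet{CL} for the rigorous theory. The hyperplanes
obtained by linearizing each neuron at an input were used by \citet{HRa} and
\citet{CAH} to measure distances to region boundaries, and \citet{HBB}
estimate complexity by counting the neurons that change sign near a data
point. The observation that an isolated switching neuron creates a flat piece
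of the locus is part of the earlier proofs as well. What we add is that these
ideas, with a crude bound on the exceptional event, already give a complete
proof. The polynomial argument for Proposition~\ref{prop:weights}(a) is
standard \citep[see][]{HRb,OH}.

\section{The Local Complexity Formula}
\label{sec:formula}

Number the hidden neurons $1,\dots,m$, layer by layer. Fix the weights, and
replace the bias $\beta_i$ of neuron $i$ by $b_i\sim N(\beta_i,\sigma^2)$,
independently over $i$, where $\sigma>0$. We write $\rho_i$ for the density of
$b_i$, $\tilde\theta$ for the perturbed parameter and $\N=\N_{\tilde\theta}$.
The output bias plays no role.

Let $z_i(x)$ be the value that neuron $i$ receives before its bias is
subtracted, and let $v_i=z_i-b_i$. The neuron is \emph{active} at $x$ if
$v_i(x)>0$. An \emph{activation region} is a nonempty set obtained by
prescribing a nonzero sign for every $v_i$. The nonlinear locus $\B$ consists
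of the points where $\nabla\N$ is discontinuous, that is, the points with no
neighborhood on which $\N$ is affine.

\subsection{Defining Local Complexity}

Let $B_\eps(x)$ be the open ball of radius $\eps$ about $x$, and let $Z_\eps$
be its volume. We write $\vol_{d-1}$ for $(d-1)$-dimensional Hausdorff
measure, which counts points when $d=1$.

\begin{definition}[Local Complexity; \citealp{PM}]
For a data distribution $p$ on $\R^d$, put
\begin{equation}
f(x)=\lim_{\eps\to0}\frac1{Z_\eps}\,
\E_{\tilde\theta}\big[\vol_{d-1}(\B\cap B_\eps(x))\big],
\qquad
\LC=\E_{x\sim p}[f(x)].
\end{equation}
\end{definition}

A \emph{path from $z_i$} is a choice of one neuron in each later hidden layer.
For a neuron in the last hidden layer, the only path is the empty one.

\begin{definition}[Connected and Good Neurons]
\label{def:good}
The neuron $z_i$ is \emph{connected at $x$} if some path from $z_i$ consists
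of neurons that are active at $x$. It is \emph{good at $x$} if it is connected
at $x$ after $b_i$ has been reset to the threshold value $z_i(x)$, the other
biases being unchanged.
\end{definition}

\citet{PM} do not separate these two notions. Their indicator of goodness
arises in an integral over the level set $\{z_i=b_i\}$, where the two agree.
Definition~\ref{def:good} keeps track of this after $b_i$ has been integrated
out. Section~\ref{sec:approx} treats the other reading.

They also assume that activation regions differing in one neuron have
different slopes, and their proof applies this to the perturbed network. We
need it only for connected neurons.

\begin{assumption}
\label{ass}
Almost surely, if the signs on two activation regions differ in exactly one
neuron, and this neuron is connected on them, then $\N$ has different slopes
on the two regions.
\end{assumption}

The restriction is natural, since an entirely inactive later layer makes $\N$
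constant on both regions whatever the weights are \citep[cf.][]{RK}.
Assumption~\ref{ass} holds for almost all weights, by
Proposition~\ref{prop:weights} below.

\subsection{Computing Local Complexity in a Small Ball}

We can now state the formula, which we prove in Appendix~\ref{app:main}.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass}, for every $x\in\R^d$ and $\eps>0$,
\begin{equation}
\label{eq:local}
\frac{\E_{\tilde\theta}\big[\vol_{d-1}(\B\cap B_\eps(x))\big]}{Z_\eps}
=\sum_{i=1}^m\E_{\tilde\theta}\Big[\|\nabla z_i(x)\|_2\,\rho_i(z_i(x))\,
\ind_{z_i\text{ is good at }x}\Big]+O(\eps),
\end{equation}
where the implied constant depends only on the architecture, the weights and
$\sigma$. In particular $f(x)$ exists for every $x$, and for every data
distribution $p$,
\begin{equation}
\label{eq:main}
\LC=\sum_{i=1}^m\E_{x\sim p,\,\tilde\theta}\Big[\|\nabla z_i(x)\|_2\,
\rho_i(z_i(x))\,\ind_{z_i\text{ is good at }x}\Big].
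\end{equation}
\end{theorem}

The idea is to linearize each neuron at $x$. As its bias varies, the resulting
hyperplane sweeps through the ball, and this produces the corresponding term
of \eqref{eq:local}. The hyperplanes of the good neurons describe the locus in
the ball exactly, unless two neurons are within $O(\eps)$ of their thresholds.
That event has probability $O(\eps^2)$ and carries volume $O(\eps^{d-1})$, so
it is negligible beside $Z_\eps\propto\eps^d$.

\section{The Scope of the Formula}
\label{sec:scope}

\subsection{Testing Paths at the Sampled Biases}
\label{sec:approx}

Let $\LChat$ be the right side of \eqref{eq:main} with ``connected'' in place
of ``good''. This is the expression of \citet{PM} if their definition of
goodness is applied at the sampled biases. With one hidden layer
$\LChat=\LC$. For deeper networks this equality is false in general, as the
example in Appendix~\ref{app:example} shows. The relation $\LC\approx\LChat$
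does hold in the following sense, which we prove in Appendix~\ref{app:approx}.

\begin{proposition}
\label{prop:approx}
In the setting of Theorem~\ref{thm:main}, let $C_{\mathrm{grad}}$ be an almost
sure upper bound for all $\|\nabla z_i(x)\|_2$, and let
$B=\sum_i\Prob_{x\sim p,\,\tilde\theta}(z_i\text{ is not connected at }x)$.
Then
\begin{equation}
\label{eq:approx}
\big|\LC-\LChat\big|\le\frac{C_{\mathrm{grad}}}{\sigma}\sqrt{\frac{mB}{2}} .
\end{equation}
\end{proposition}

Under this reading, $B$ is the error parameter that already appears in the
lower bounds of \citet{PM}. They report that its measured value is typically
zero for networks of moderate width.

\subsection{Generic and Arbitrary Weights}

Some hypothesis like Assumption~\ref{ass} is needed, because active paths can
cancel. With $h=\phi(x-b_1)$, the network $\phi(h-b_2)-\phi(h-b_3)$ is
constant whenever $b_2,b_3<0$, although $z_1$ is then good. To account for
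this, given a set $S$ of hidden neurons, let $c_i(S)$ be the sum, over all
paths from $z_i$ that lie in $S$, of the product of the weights leading from
$z_i$ along the path to the output. The next result is proved in
Appendix~\ref{app:weights}.

\begin{proposition}
\label{prop:weights}
\textup{(a)} Outside a Lebesgue null set of weights, Assumption~\ref{ass}
holds for all $\beta_1,\dots,\beta_m$ and $\sigma$.

\textup{(b)} For arbitrary weights, \eqref{eq:local} and \eqref{eq:main} hold
with the indicator of $c_i(S_i(x))\ne0$ in place of the indicator of goodness.
Here $S_i(x)$ is the set of neurons active at $x$ after $b_i$ is reset to
$z_i(x)$.
\end{proposition}

\section{Conclusions and Future Work}

\paragraph{Summary}
The local complexity formula follows from looking at one small ball. A bend of
a level set and an overlap of two level sets both require two neurons near
their thresholds, so a single probability estimate disposes of both. What is
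left is the volume of a ball, computed by slices.

\paragraph{Limitations and future research}
Our constant in \eqref{eq:local} is exponential in the number of neurons. This
does not affect the limit, but a better constant would be needed to use the
estimate at practical radii. Like the theorem of \citet{PM}, our result
concerns codimension one. It would be interesting to treat the higher
codimension formulas of \citet{HRa} in the same way.

\appendix

\section{Proofs of the Theoretical Results}

\subsection{Notation and Setup}

Because the neurons are numbered layer by layer, the function $z_i$ is
determined by $b_1,\dots,b_{i-1}$. Put
$C=\prod_{\ell}\max\{1,\|W_\ell\|_{\mathrm{op}}\}\ge1$. Since $\phi$ is
$1$-Lipschitz, every $v_j$ is $C$-Lipschitz in the input and in each single
bias. The densities $\rho_i$ are Lipschitz and bounded by
$C_{\mathrm{bias}}=1/(\sqrt{2\pi}\sigma)$.

\subsection{An Illustrative Example}
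\label{app:example}

Consider $\N(x)=\phi(\phi(x-b_1)-b_2)$, an instance of the two-neuron example
of \citet[Appendix~A.2]{PM}. Here $z_1(x)=x$ and $z_2(x)=\phi(x-b_1)$. No
paths can cancel, so Assumption~\ref{ass} holds. The network has exactly one
breakpoint, at $b_1+\phi(b_2)$. Thus $f$ is the continuous density of this
random variable:
\[
f(x)=\rho_1(x)\,\Prob(b_2<0)+\E\big[\ind_{x>b_1}\,\rho_2(x-b_1)\big].
\]
This agrees with Theorem~\ref{thm:main}, since $z_1$ is good exactly when
$b_2<0$, and $z_2$ is always good. Testing connectedness instead leaves the
second term unchanged and replaces $\Prob(b_2<0)$ by
$\Prob(b_2<\phi(x-b_1))$, which is strictly larger for every $x$. Hence
$\LChat>\LC$ for every $p$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Fix $x$ and $\eps$, and let $U=B_\eps(x)$. Each $b_j$ has a density and is
independent of $z_j(x)$. So almost surely no $v_j(x)$ vanishes, and the
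gradients $a_i=\nabla z_i(x)$ exist, with $\|a_i\|_2\le C$. Let $G_i$ be the
indicator that $z_i$ is good at $x$, and define the flat slice
\[
H_i=\{y\in U: z_i(x)+\langle a_i,y-x\rangle=b_i\}.
\]
Note that
\begin{equation}
\label{eq:hit}
H_i\ne\emptyset\quad\Longrightarrow\quad|z_i(x)-b_i|\le C\eps .
\end{equation}
We compare
\[
V=\vol_{d-1}(\B\cap U)
\qquad\text{with}\qquad
T=\sum_{i=1}^m G_i\vol_{d-1}(H_i).
\]
Call neuron $j$ \emph{close} if $|v_j(x)|\le C^2\eps$.

\medskip\noindent
\textbf{Claim 1:}
$\E[T]/Z_\eps=\sum_i\E\big[\|a_i\|_2\,\rho_i(z_i(x))\,G_i\big]+O(\eps)$.

Condition on all biases except $b_i$. This fixes $z_i(x)$, $a_i$ and $G_i$. As
$b_i$ runs over $\R$, the parallel slices $H_i$ sweep through $U$ at speed
$1/\|a_i\|_2$, so Cavalieri's principle gives
\[
\int_\R\vol_{d-1}(H_i)\,db_i=\|a_i\|_2\,Z_\eps .
\]
This also holds when $a_i=0$, since $H_i$ is then empty for all but one value
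of $b_i$. By \eqref{eq:hit}, we have $\rho_i(b_i)=\rho_i(z_i(x))+O(\eps)$
wherever the integrand is nonzero. The conditional mean of $\vol_{d-1}(H_i)$
is therefore $\|a_i\|_2Z_\eps\big(\rho_i(z_i(x))+O(\eps)\big)$. Multiply by
$G_i$, take expectations and sum over $i$.

\medskip\noindent
\textbf{Claim 2:} Almost surely, $V=T$ if at most one neuron is close.

Choose $i$ so that no $j\ne i$ is close. For each $j\ne i$, the slice $H_j$ is
empty by \eqref{eq:hit}, and $v_j$ has a constant nonzero sign on $U$. Hence
$z_i$ is affine on $U$, and $H_i$ is the zero set of $v_i$ in $U$. If $H_i$ is
empty, then $\N$ is affine on $U$ and $V=T=0$.

Otherwise $H_i$ cuts $U$ into two parts, which lie in activation regions
differing only in neuron $i$. By \eqref{eq:hit}, resetting $b_i$ to $z_i(x)$
moves each $v_j(x)$ by at most $C^2\eps$, so it preserves the sign of $v_j(x)$
for $j\ne i$. Thus $G_i=1$ exactly when $z_i$ is connected on $U$. If it is
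connected, the slope changes across $H_i$ by Assumption~\ref{ass}, so
$\B\cap U=H_i$. If it is not, some later hidden layer is entirely inactive on
$U$, so $\N$ is constant on $U$. In both cases $V=G_i\vol_{d-1}(H_i)=T$.

\medskip\noindent
\textbf{Claim 3:} $\E|V-T|=O(\eps^{d+1})$.

The biases $b_1,\dots,b_{j-1}$ determine $z_j(x)$ and determine which of the
neurons $i<j$ are close. Given these biases, $j$ is close with probability at
most $2C^2C_{\mathrm{bias}}\eps$. By Claim~2 and a union bound over pairs,
\[
\Prob(V\ne T)\le\binom m2\big(2C^2C_{\mathrm{bias}}\eps\big)^2=O(\eps^2).
\]
It remains to bound $V$ and $T$ by a deterministic $O(\eps^{d-1})$. A
hyperplane meets $U$ in volume $O(\eps^{d-1})$, which settles $T$. As for $V$,
at each point $\N$ equals one of at most $2^m$ affine functions, one for each
set of active neurons. Since $\N$ is continuous, it is affine near any point
at which no two distinct functions of this list agree. So $\B$ lies in at most
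$4^m$ hyperplanes, which settles $V$.

\medskip
Since $Z_\eps\propto\eps^d$, Claims 1 and 3 give \eqref{eq:local}. Letting
$\eps\to0$ and then averaging over $x\sim p$ gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:approx}}
\label{app:approx}

\begin{proof}
Expectations are now over both $x\sim p$ and $\tilde\theta$. Let $\Sigma$ be
the right side of \eqref{eq:main} with the indicators removed. Both $\LC$ and
$\LChat$ are at most $\Sigma$, so it suffices to bound $\Sigma-\LChat$ and
$\Sigma-\LC$ by the right side of \eqref{eq:approx}. For the first,
$\Sigma-\LChat\le C_{\mathrm{grad}}C_{\mathrm{bias}}B$, and $B\le\sqrt{mB}$
because $B\le m$.

For the second, $\sup|\rho_i'|=1/(\sqrt{2\pi e}\,\sigma^2)\le1/(4\sigma^2)$,
so for every $t\in\R$,
\[
\rho_i(t)^2=-2\int_t^\infty\rho_i'(s)\rho_i(s)\,ds
\le\frac{\Prob(b_i\ge t)}{2\sigma^2}.
\]
If $b_i\ge z_i(x)$, then neuron $i$ outputs zero at $x$ both before and after
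the reset, so it is good exactly when it is connected. As $b_i$ is independent
of the pair $(z_i(x),G_i)$, we obtain
\[
\E\big[\rho_i(z_i(x))^2(1-G_i)\big]
\le\frac{\Prob(b_i\ge z_i(x),\ G_i=0)}{2\sigma^2}
\le\frac{\Prob(z_i\text{ is not connected at }x)}{2\sigma^2}.
\]
Theorem~\ref{thm:main} and the Cauchy--Schwarz inequality now give
\[
\Sigma-\LC\le C_{\mathrm{grad}}\sum_{i=1}^m\E\big[\rho_i(z_i(x))(1-G_i)\big]
\le C_{\mathrm{grad}}\sqrt{\frac{mB}{2\sigma^2}} . \qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:weights}}
\label{app:weights}

\begin{proof}
On an activation region with active set $S$, the slope of $\N$ is
$W_LD_{L-1}W_{L-1}\cdots D_1W_1$, where the diagonal $0/1$ matrices $D_\ell$
record $S$. Changing the entry of neuron $i$ from $0$ to $1$ adds
$c_i(S)\nabla z_i^{\top}$ to this product. Suppose that both sign patterns
occur. Then $v_i$ is given by the same affine function on the two regions and
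takes both signs, so $\nabla z_i\ne0$. Hence the two slopes differ if and only
if $c_i(S)\ne0$.

(a) Distinct paths give distinct monomials in the weights. So $c_i(S)$ is a
nonzero polynomial whenever $S$ contains a path from $z_i$. There are finitely
many such polynomials, and the union of their zero sets is null. Outside this
union, the condition in Assumption~\ref{ass} holds for all biases.

(b) Repeat the proof of Theorem~\ref{thm:main} with
$G_i=\ind_{c_i(S_i(x))\ne0}$. This indicator does not depend on $b_i$, so only
the last case of Claim~2 needs a change. There $S_i(x)$ is the set of neurons
other than $i$ that are active on $U$. By the criterion above, $\B\cap U=H_i$
if $G_i=1$, and $\N$ is affine on $U$ if $G_i=0$. Again $V=T$.
\end{proof}

\end{document}
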